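\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist,tikz}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Hierarchical Chinese Postman Problem:\\
a short hardness proof via Euler tours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hierarchical Chinese Postman Problem asks for a cheapest closed walk that covers a graph and obeys a partial order on classes of its edges. Afanasev, van Bevern, and Tsidulko proved that it is NP-hard and, under the Exponential Time Hypothesis, has no subexponential-time algorithm, even for unit weights, connected classes, and a chain plus one incomparable class. We give a short proof of this theorem, directly from 3-SAT. A second, independent reduction, from edge coloring cubic graphs, shows that four classes suffice.
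\end{abstract}

\section{Introduction}

When some streets must be plowed before others, route planning leads to the following problem of Dror, Stern, and Trudeau~\cite{DST87}.

\begin{problem}[Hierarchical Chinese Postman Problem, HCPP]\leavevmode\\
\emph{Input:} An undirected graph $G=(V,E)$ with weights $\omega\colon E\to\mathbb N$, whose edges are divided into $k$ \emph{classes}, and a partial order $\prec$ on the classes.\\
\emph{Find:} A closed walk of minimum weight that contains every edge and, whenever $E'\prec E''$, uses no edge of $E''$ until it has used all edges of $E'$.
\end{problem}

\noindent
We write HCPP(c) for the special case in which every class forms a connected subgraph. For linear orders, it can be solved in polynomial time~\cite{DST87}. Afanasev, van Bevern, and Tsidulko~\cite{ABT21} showed that one additional, incomparable class makes it NP-hard. Their proof, the only one we are aware of, encodes a truth assignment in the edges that the postman traverses twice. It shows that these edges form a matching, derives a connectivity property of the matching by rearranging an extremal tour, and then follows the matching through the variable gadgets in a case analysis. We consider two questions.

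\begin{compactenum}[(a)]
\item Can the theorem be proved without analyzing repeated edges?
\item Does it hold for a constant number of classes? This is left open in~\cite{ABT21}, and polynomial-time solvability was conjectured in~\cite{BNSW15}.
\end{compactenum}

\paragraph{Our contributions.}
In Section~\ref{sec:hard}, we answer~(a) by reducing 3-SAT to the question whether some \emph{Euler tour} obeys the order. The incomparable class is a union of cycles through one vertex, and all other classes are triangles. We cut the tour into three closed walks, observe that no cycle is split between them, and read off the assignment. No matching, exchange argument, or analysis of gadget states is needed. This proves the hardness theorem of~\cite{ABT21} in full, from the same two facts about 3-SAT as the original proof.

In Section~\ref{sec:four}, we answer~(b): four classes are enough, so the conjecture fails unless P${}={}$NP. This section relies on Holyer's theorem on edge coloring~\cite{Hol81} and is not needed for Section~\ref{sec:hard}.

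From~\cite{ABT21}, we keep the plan of asking whether an obvious lower bound on the tour length is attained. Cycles through a common vertex were used by Bumpus and Meeks~\cite{BM21}, building on Akrida et al.~\cite{AMS19}, to prove hardness of finding Euler tours in temporal graphs. There, time labels determine when a cycle may be used. Our cycles may be used at any time, and each chooses between two intervals of the chain, much as in the interval covering problems of Arkin et al.~\cite{ABC15}. The parity argument that ends Section~\ref{sec:four} is the classical link between edge colorings and disjoint $T$-joins; see, for example,~\cite{Gue}.

\section{Preliminaries}

Graphs are simple and undirected. An HCPP instance has $n$ vertices, $m$ edges, and $k$ classes. A \emph{trail} is a walk without repeated edges. It uses an even number of edges at every vertex, except at its two ends if these differ. An \emph{Euler tour} is a closed trail containing all edges. It has a first vertex and a direction, and it is \emph{feasible} if all edges of $E'$ come before all edges of $E''$ whenever $E'\prec E''$.

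All our instances have unit weights. Such an instance has a solution of weight at most $m$ if and only if it has a feasible Euler tour.

The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, no algorithm solves 3-SAT with $N$ variables in $O(2^{\delta N})$ time.

\section{NP-hardness for a chain and one incomparable class}\label{sec:hard}

In this section, we give the new proof of the following theorem.

\begin{theorem}[{\cite[Theorem~3.1]{ABT21}}]\label{thm:hard}
Restricted to unit weights and to orders consisting of a chain and one class incomparable to all others, HCPP(c)
\begin{compactenum}[(i)]
\item is NP-hard and
\item has no $2^{o(n+m+k)}$-time algorithm unless ETH fails.
\end{compactenum}
\end{theorem}

\noindent
We reduce from the following problem. It is NP-hard~\cite{Kar72} and has no $2^{o(N+M)}$-time algorithm unless ETH fails~\cite{IPZ01}.

\begin{problem}[3-SAT]\leavevmode\\
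\emph{Input:} A conjunction $\varphi$ of $M$ clauses over $N$ variables, with one to three literals per clause.\\
\emph{Question:} Is $\varphi$ satisfiable?
\end{problem}

\begin{construction}[see Figure~\ref{fig:constr}]\label{con:sat}
By repeating literals and clauses and dropping unused variables, ensure that every clause has exactly three occurrences of literals and that every variable occurs at least twice. This at most doubles the number of clauses.

The graph $G$ has a vertex $h$ and, for each occurrence $o$, four vertices $a_o,b_o,c_o,d_o$. Each of the following triangles is a class:
\begin{compactitem}
\item for each occurrence $o$, a \emph{target} $T_o$ on $a_o,b_o,d_o$;
\item for each clause $C$, a \emph{target} $T_C$ on the three vertices $c_o$ with $o$ in $C$;
\item three \emph{separators} $S_1,S_2,S_3$, each on $h$ and two new vertices.
\end{compactitem}
They form the chain
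\[
S_1\prec(\text{all $T_o$ with $o$ positive})\prec
S_2\prec(\text{all $T_o$ with $o$ negated})\prec
S_3\prec(\text{all $T_C$}).
\]
The targets $T_o$ belonging to the same literal are consecutive and form the \emph{block} of that literal. Otherwise, the order within the parentheses is arbitrary.

The incomparable class $E^*$ is the union of the following cycles, called \emph{petals}:
\begin{compactitem}
\item for each occurrence $o$, the cycle $P_o=(h,b_o,c_o,h)$;
\item for each variable $x$, the cycle $P_x=(h,a_{o_1},\dots,a_{o_r},h)$, where $o_1,\dots,o_r$ are the occurrences of $x$ and $\bar x$, numbered so that $T_{o_1}\prec\dots\prec T_{o_r}$.
\end{compactitem}
All weights are one. We call this instance $I_\varphi$.\qed
\end{construction}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.3cm,every node/.style={inner sep=2pt}]
\node (h) at (0,0) {$h$};
\node (a2) at (-2.6,1.2) {$a_{p}$};
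\node (a) at (-1.3,1.8) {$a_o$};
\node (b) at (0.3,1.8) {$b_o$};
\node (c) at (1.7,1.4) {$c_o$};
\node (d) at (-0.5,3) {$d_o$};
\node (c2) at (2.2,2.8) {$c_{o'}$};
\node (c3) at (3.3,1.8) {$c_{o''}$};
\draw[thick,densely dotted] (h)--(a2)--(a)--(h);
\draw[thick,densely dotted] (h)--(b)--(c)--(h);
\draw[thick] (a)--(b)--(d)--(a);
\draw[thick] (c)--(c2)--(c3)--(c);
\node at (-1.4,1.1) {$P_x$};
\node at (0.68,1.1) {$P_o$};
\node at (-0.5,2.2) {$T_o$};
\node at (2.4,2) {$T_C$};
\end{tikzpicture}
\caption{Construction~\ref{con:sat} near an occurrence $o$ in a clause $C$. Here, the variable $x$ of $o$ has one further occurrence $p$. Petals are dotted and targets are solid. The petal $P_o$ can take the postman to $T_C$ only if $P_x$ takes him to $T_o$.}
\label{fig:constr}
\end{figure}

\begin{observation}\label{obs}
The following properties are immediate from the construction.
\begin{compactenum}[(i)]
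\item $G$ is simple, all classes are connected, and $n+m+k=O(M)$.
\item A target shares no vertex with another target or with a separator.
\item A petal vertex other than $h$ has exactly four edges: two of its petal and two of one target.
\end{compactenum}
\end{observation}

\noindent
Since $I_\varphi$ is computable in polynomial time, Theorem~\ref{thm:hard} follows from Observation~\ref{obs}(i) and the next proposition, whose proof completes this section.

\begin{proposition}\label{prop:sat}
The formula $\varphi$ is satisfiable if and only if $I_\varphi$ has a feasible Euler tour.
\end{proposition}

\paragraph{A satisfying assignment yields a feasible Euler tour.}
To \emph{serve} some targets via a petal $P$ means to walk once around $P$, from $h$ to $h$, and to walk once around each of these targets upon reaching its vertex on $P$. Fix a satisfying assignment. Start at $h$ and work through the chain as follows.
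\begin{compactitem}
\item At a separator, walk around it.
\item At the block of a true literal $x$ or $\bar x$, serve the whole block via $P_x$. By construction, $P_x$ meets these targets in the right order.
\item At the block of a false literal, serve each of its targets $T_o$ in turn via $P_o$.
\item At a target $T_C$, choose an occurrence $o$ of a true literal in $C$ and serve $T_C$ via $P_o$.
\end{compactitem}
A petal $P_x$ is used at most once, since only one of $x$ and $\bar x$ is true. A petal $P_o$ is used at most once, since it serves $T_o$ only if its literal is false, and its clause only if its literal is true. Walking around all unused petals at the end thus completes a feasible Euler tour.

\paragraph{A feasible Euler tour yields a satisfying assignment.}
Let $W$ be a feasible Euler tour. For $i=1,2,3$, mark a visit to $h$ at which $W$ arrives or leaves by an edge of $S_i$. Reading $W$ cyclically, cut it at the marks into three closed trails $W_1,W_2,W_3$, where $W_i$ begins at the $i$-th mark. By feasibility, $W_1$ contains all targets of positive occurrences, $W_2$ all targets of negated occurrences, and $W_3$ all targets of clauses.

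\begin{lemma}\label{lem}
Every petal lies entirely in one $W_i$, and every target in $W_i$ meets a petal in $W_i$.
\end{lemma}

\begin{proof}
Let $v\ne h$ be a vertex of a petal. The closed trail $W_i$ uses an even number of the four edges at $v$, and it uses both or neither of the two target edges. Hence it uses both or neither of the two petal edges. Following the petal gives the first claim.

A target $T$ in $W_i$ does not contain $h$, but $W_i$ does. So $W_i$ has an edge with exactly one endpoint in $T$. By Observation~\ref{obs}(ii), this edge belongs to a petal, which lies in $W_i$ by the first claim.
\end{proof}

\noindent
Set a variable $x$ to true if and only if $P_x$ lies in $W_1$. Consider a clause $C$. By Lemma~\ref{lem} applied to $T_C$, there is an occurrence $o$ in $C$ such that $P_o$ lies in $W_3$. Let $x$ be its variable. The target $T_o$ does not lie in $W_3$ and meets no petals besides $P_o$ and $P_x$. By Lemma~\ref{lem} again, $P_x$ lies in the same trail as $T_o$. This is $W_1$ if $o$ is positive and $W_2$ if $o$ is negated. Thus the literal of $o$ is true and $C$ is satisfied. This proves Proposition~\ref{prop:sat} and Theorem~\ref{thm:hard}.\qed

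\section{NP-hardness for four classes}\label{sec:four}

Cutting an Euler tour into three trails colors the edges of the incomparable class with three colors. Starting from a coloring problem instead of 3-SAT, we can therefore shorten the chain to three classes.

\begin{theorem}\label{thm:four}
Restricted to unit weights, three classes $E_1\prec E_2\prec E_3$, and a fourth class incomparable to them, HCPP(c)
\begin{compactenum}[(i)]
\item is NP-hard and
\item has no $2^{o(n+m)}$-time algorithm unless ETH fails.
\end{compactenum}
\end{theorem}

\begin{problem}[Cubic Edge Coloring]\label{prob:col}\leavevmode\\
\emph{Input:} A graph $H$ in which every vertex has degree three.\\
\emph{Question:} Can $E(H)$ be partitioned into three perfect matchings?
\end{problem}

\noindent
Holyer~\cite{Hol81} proved this problem NP-hard by a reduction from 3-SAT that creates $O(N+M)$ vertices. Hence it has no $2^{o(|V(H)|)}$-time algorithm unless ETH fails; see also~\cite[Section~1]{KS18}. Since components can be solved separately, we may assume that $H$ is connected.

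\begin{construction}\label{con:col}
Add to $H$ a triangle on new vertices $s_1,s_2,s_3$, and join each $s_i$ to all vertices of $H$. With indices taken modulo three, the classes are the stars
\[
E_i=\bigl\{\{s_i,v\}\bigm| v\in V(H)\cup\{s_{i+1}\}\bigr\},\qquad i=1,2,3,
\]
ordered by $E_1\prec E_2\prec E_3$, and the incomparable class $E(H)$. All weights are one. We call this instance $I_H$.\qed
\end{construction}

\noindent
All four classes are connected and $n+m=O(|V(H)|)$. Theorem~\ref{thm:four} thus follows from the next proposition.

\begin{proposition}
$E(H)$ can be partitioned into three perfect matchings if and only if $I_H$ has a feasible Euler tour.
\end{proposition}

\begin{proof}
Let $F_1,F_2,F_3$ be such a partition. Start at $s_1$. For $i=1,2,3$, walk around the triangle $(s_i,u,v,s_i)$ for each $\{u,v\}\in F_i$, and then move to $s_{i+1}$. This is a feasible Euler tour.

Conversely, let $W$ be a feasible Euler tour. The edge $\{s_{i-1},s_i\}\in E_{i-1}$ is the only edge at $s_i$ outside $E_i$. Hence $W$, read cyclically, has a passage through $s_i$ that uses one edge of $E_{i-1}$ and one of $E_i$. For $i=1$, all of $E_2$ lies between these two edges in $W$. They must therefore be its first and last edge, and this passage is the start of $W$. For $i=2,3$, by feasibility, the passage leads from the last edge of $E_{i-1}$ to the first edge of $E_i$. So $W$ splits into trails $W_1,W_2,W_3$, where $W_i$ runs from $s_i$ to $s_{i+1}$ and consists of $E_i$ and a set $F_i\subseteq E(H)$.

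At each $v\in V(H)$, the trail $W_i$ uses an even number of edges, exactly one of which is in $E_i$. Thus $v$ has an edge in each of $F_1,F_2,F_3$. These sets partition $E(H)$ and $v$ has degree three in $H$, so they are perfect matchings.
\end{proof}

\section{Conclusion}

With connected classes and one class outside the chain, it is already NP-hard to decide whether the postman can avoid repeating an edge. Moreover, HCPP(c) is NP-hard for four classes. Our reductions do not settle the case of three classes, which is also raised in~\cite{ABT21}: is HCPP(c) solvable in polynomial time for $k=3$?

\end{document}
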